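# Limits of additive observer design on SE(3) with system outputs on the real projective space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hua, Hamel, Mahony and Trumpf gave a locally stable pose observer that treats feature points and inertial directions alike, as projective outputs, and adds one correction term per output. We show that no redesign of this term gives almost global convergence for all observable references and all positive gains, provided that the term is twice continuously differentiable up to infinity, equivariant under orthogonal changes of the inertial axes, and always locally exponentially stabilising. The term need not be a gradient. For every such term, some configuration of at most six points and one direction traps an open set of initial errors. Terms that couple two outputs remove the obstruction. We give a polynomial innovation of this kind which, for all observable references and positive gains, converges from every attitude error other than a half-turn. All measurements are assumed exact.

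## I. Introduction

Invariant observers on Lie groups are valued for their autonomous error dynamics and large basins of attraction [2]–[4]. Their innovation is usually a weighted sum with one term per measurement [2], [5], [6]. A single formula then serves every sensor configuration.

For pose estimation, almost global convergence has been obtained from Euclidean landmark positions [7], [8], and global convergence with hybrid corrections [9]. These innovations are unbounded in the landmark coordinates. Hua, Hamel, Mahony and Trumpf [1] instead place the outputs in $\mathbb{RP}^3$, where a receding feature point turns smoothly into a direction. Their innovation is bounded, but the stability they prove is local.

Undesired equilibria have been studied for particular laws. For least-squares alignment of generic point clouds they are unstable half-turns [10]. In image-based visual servoing they can be stable [11], [12], and in the geometries tested in [13] an added pose term removes them. One might therefore expect a better correction term to make the observer of [1] almost global.

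In this paper we show that this is impossible for a broad class of terms, and that the additive structure is responsible.

- Theorem 1 covers every correction term that is $C^2$ up to infinity, is $\mathrm O(3)$-equivariant, and gives local exponential stability for all observable references and positive gains. For each such term it constructs at most seven references, and gains, for which an open set of initial errors does not converge. With more references the failure also occurs for unit gains and an open set of landmark positions.
- Theorem 2 gives a bounded polynomial innovation with the same smoothness, symmetry and local stability, whose terms involve at most two outputs each. It converges almost globally for all observable references and positive gains.

The gradient case has a short proof (Proposition 1). The main work concerns non-gradient terms, for which we know of no earlier obstruction of this kind. The correction term is always fixed before the references and gains are chosen. Designs tuned to one known map are not excluded.

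Section II fixes the setting. Section III proves the obstruction, and Section IV presents the pairwise observer. Section V works out an explicit example, and Section VI concludes.

## II. Preliminary material

### A. Notation

- Let $\mathbb H:=\{y=(\underline y,y_4)\in\mathbb R^3\times\mathbb R: |y|=1,\ y_4\ge0\}$. A *point* $q\in\mathbb R^3$ is identified with $(q,1)/\sqrt{1+|q|^2}$, and a *direction* $v\in S^2$ with $(v,0)$. These are the representatives of projective outputs used in [1]. Differentiability on $\mathbb H$ is meant up to the boundary, so a smooth function on $\mathbb{RP}^3$ gives a smooth function on $\mathbb H$.
- An element $\begin{bmatrix}\omega_\times&u\\0&0\end{bmatrix}$ of $\mathfrak{se}(3)$ is written $(\omega,u)$. It moves a point $x$ with velocity $\omega\times x+u$.
- Let $\mathbf n:=(0,0,1)$. The horizontal plane $\mathbf n^\perp$ is identified with $\mathbb C$, where $a\cdot b:=\operatorname{Re}(\bar ab)$ and $a\wedge b:=\operatorname{Im}(\bar ab)$. A *planar motion* acts on $\mathbb C$ by $x\mapsto e^{i\theta}x+p$ and preserves heights.
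- Given $m\in\mathbb C$, let $\xi:=(\mathbf n,-\mathbf n\times m)$ and $G_\theta:=\exp(\theta\xi)$. These rotations are exactly the elements of $\mathrm{SE}(3)$ that fix the point $m$ and the direction $\mathbf n$. Near this circle we use the coordinates

$$E=\exp(\zeta)G_\theta,\tag{1}$$

with $\zeta$ small in a complement of $\xi$.

### B. System equations and measurements

The pose obeys $\dot X=XA$, with $A\in\mathfrak{se}(3)$ measured. Known constant references $\mathring y_1,\dots,\mathring y_N\in\mathbb H$ are measured as $y_j=X^{-1}\mathring y_j/|X^{-1}\mathring y_j|$. As in [1], the observer is $\dot{\hat X}=\hat XA-\Delta\hat X$. The innovation $\Delta$ depends on the references and on the output errors $e_j:=\hat Xy_j/|\hat Xy_j|$. The group error $E:=\hat XX^{-1}$, with rotation $R_e$ and translation $p_e$, satisfies

$$\dot E=-\Delta E,\qquad e_j=E\mathring y_j/|E\mathring y_j|.\tag{2}$$

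The references are called *observable* if two of the vectors

$$\mathring v_{jl}:=\mathring y_{l,4}\,\underline{\mathring y}_j-\mathring y_{j,4}\,\underline{\mathring y}_l$$

are linearly independent. This combines the three cases of [1, Assumption 1].

A *trap* is a compact, forward invariant subset of $\mathrm{SE}(3)\setminus\{I_4\}$ with nonempty interior. A trap rules out almost global convergence.

The innovation is *additive*, with *kernel* $\delta=(\delta_\Omega,\delta_V):\mathbb H\times\mathbb H\to\mathfrak{se}(3)$, if

$$\Delta=\sum_{j=1}^Nk_j\,\delta(e_j,\mathring y_j),\qquad k_j>0.\tag{3}$$

**Assumption 1.**

1. (Smoothness) The kernel is $C^2$ on $\mathbb H\times\mathbb H$.
2. (Isotropy) For every $Q\in\mathrm O(3)$, acting on the first three coordinates, $\delta_\Omega(Qe,Qy)=\det(Q)\,Q\,\delta_\Omega(e,y)$ and $\delta_V(Qe,Qy)=Q\,\delta_V(e,y)$.
3. (Local stability) For all observable references and all positive gains, $I_4$ is a locally exponentially stable equilibrium of (2)–(3).

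**Remark 1.** Isotropy means that the observer does not depend on the choice of orthonormal inertial axes. The kernel of [1] is

$$\delta(e,y)=\Big(\tfrac12\,\underline y\times\underline e,\ \ e_4\big((e^\top y)\underline e-\underline y\big)\Big),$$

which is polynomial and isotropic. Its error system is the gradient flow of $\frac12\sum k_j|e_j-\mathring y_j|^2$. The Hessian at $I_4$ is positive definite, because no nonzero element of $\mathfrak{se}(3)$ fixes all members of an observable set. This kernel therefore satisfies Assumption 1.

## III. Obstruction to additive observer design

We begin with gradient-like designs, for which neither isotropy nor smoothness is needed. The mechanism is the ambiguity of bearings familiar from visual servoing [11].

**Proposition 1.** *Let $c:\mathbb H\times\mathbb H\to[0,\infty)$ be continuous and vanish exactly on the diagonal. There are three observable references and positive gains such that every error system along which $\mathcal C:=\sum k_jc(e_j,\mathring y_j)$ is non-increasing has a trap.*

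*Proof.* For $L>0$, take the direction $\mathbf n$ and the point $m=L\in\mathbb C$ with gain $k$, and the point $3L/2$ with gain $1$. The rotation $G_\theta$ sends the last point to $L(1+e^{i\theta}/2)$. As $L\to\infty$, its cost tends to zero at $\theta=\pi$ and to positive limits at $\theta=\pi/2$ and $3\pi/2$. Fix $L$ and $\gamma>0$ so that this cost is below $\gamma$ at $\pi$ and above $\gamma$ at the other two angles.

In the coordinates (1), consider the tube $|\zeta|\le\varepsilon$, $\pi/2\le\theta\le3\pi/2$. For small $\varepsilon$ we have $\mathcal C>\gamma$ on both ends. The sum of the first two costs vanishes only on the circle, so for large $k$ we also have $\mathcal C>\gamma$ on the side $|\zeta|=\varepsilon$. The part of the tube where $\mathcal C\le\gamma$ is a trap. ∎

For the rest of this section, $\delta$ is any kernel satisfying Assumption 1. Lemma 1 determines its linear part, and Lemma 2 gives a test for traps. Lemma 3 shows that a kernel which escapes this test has a rigid form far from the origin. That form is then used to create a stable false equilibrium.

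Since $I_4$ is an equilibrium for all gains, $\delta(y,y)=0$ for every $y$. Let $M_y:\mathfrak{se}(3)\to\mathfrak{se}(3)$ be the derivative at $I_4$ of $E\mapsto\delta(Ey/|Ey|,y)$. It is continuous in $y\in\mathbb H$. For observable references, the eigenvalues of $\sum k_jM_{\mathring y_j}$ have positive real parts.

**Lemma 1.** *There are constants $\kappa,\beta_\infty>0$ such that, for every point $q\ne0$ and every direction $v$,*

$$M_q(\omega,u)=(\kappa\,q\times W_qd,\ W_qd),\qquad d:=\omega\times q+u,\tag{4}$$

$$M_v(\omega,u)=\big(\kappa\beta_\infty(I_3-vv^\top)\omega,\ 0\big).\tag{5}$$

*Here $W_q$ is symmetric positive definite. It acts on $q^\perp$ as a scalar $\beta(|q|)$, and $r^2\beta(r)\to\beta_\infty$ as $r\to\infty$.*

*Proof.* The derivative of $\delta(x,q)$ in $x$ at $x=q$ is equivariant under the orthogonal maps that fix $q$. It therefore has the form

$$d\mapsto(\alpha\,q\times d,\ \beta d^\perp+\rho d^\parallel),$$

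where $d^\perp$ and $d^\parallel$ are the components orthogonal and parallel to $q$, and $\alpha,\beta,\rho$ depend only on $|q|$. Put $W_qd:=\beta d^\perp+\rho d^\parallel$.

Fix radii $r_1,r_2>0$, and write $\alpha_j,\beta_j$ for the values at $r_j$. Take the four points $(s_j,0,\pm(r_j^2-s_j^2)^{1/2})$ with gains $1/2$, where $|s_j|<r_j$ and $s_1\neq s_2$. They are observable. The plane with coordinates $(\omega_3,u_2)$ is invariant under the weighted sum of their matrices $M_q$, which acts on it by

$$\sum_{j=1}^2\begin{bmatrix}\alpha_js_j^2&\alpha_js_j\\ \beta_js_j&\beta_j\end{bmatrix}.$$

The determinant $(s_1-s_2)(\alpha_1\beta_2s_1-\alpha_2\beta_1s_2)$ must be positive. Letting $s_2\to s_1\ne0$ from both sides gives $\alpha_1\beta_2=\alpha_2\beta_1$, and this common value is then positive. The trace is also positive, so all four coefficients are positive. Hence $\alpha=\kappa\beta$ for a constant $\kappa>0$, which gives (4).

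For $q=rv$,

$$M_q(\omega,0)=\big(\kappa r^2\beta\,(I_3-vv^\top)\omega,\ r\beta\,\omega\times v\big).$$

This tends to $M_v(\omega,0)$ as $r\to\infty$, so $r^2\beta$ has a finite limit $\beta_\infty\geq0$. Translations fix directions, and (5) follows.

All these maps are self-adjoint for the inner product

$$\langle(\omega,u),(\omega',u')\rangle:=\kappa^{-1}\omega\cdot\omega'+u\cdot u'.\tag{6}$$

Thus $M_q+M_v+M_{v'}$ is positive definite when $v\perp v'$. Evaluating on translations gives $W_q>0$. Since $M_q$ has rank at most three, $\beta_\infty>0$. ∎

After rescaling time we may assume $\beta_\infty=1$. For $x,q\in\mathbb C$, reflection in the horizontal plane shows that

$$\delta(x,q)=\big(\kappa\,T(x,q)\,\mathbf n,\ f(x,q)\big),\qquad T\in\mathbb R,\quad f\in\mathbb C.$$

We regard $f$ as a force and $T$ as a torque about the origin. Along the circle $G_\theta$, the torque about $m$ is

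$$F_{m,q}(\theta):=T(G_\theta q,q)-m\wedge f(G_\theta q,q)=\langle\xi,\delta(G_\theta q,q)\rangle.$$

**Lemma 2.** *Fix $m\neq0$, and let $F=\sum k_jF_{m,q_j}$ be a finite positive combination with $q_j\in\mathbb C$. Suppose that $F(\theta_1)<0<F(\theta_2)$ for some $0<\theta_1<\theta_2<2\pi$. Then some observable set of at most three points and one direction has a trap, for suitable gains.*

*Proof.* By Carathéodory's theorem for cones in $\mathbb R^2$, we may assume that $F$ has at most two terms. Give gain $1$ to $m$ and $\mathbf n$, and gain $\varepsilon k_j$ to $q_j$. Some $q_j$ differs from $m$ because $F\not\equiv0$, so the references are observable.

By Lemma 1, $M:=M_m+M_{\mathbf n}$ is self-adjoint and positive semidefinite for (6), with kernel $\mathbb R\xi$. Use (1) with $\zeta\perp\xi$, and the norm given by (6). Since $G_\theta$ fixes $m$ and $\mathbf n$, these two references contribute $M\zeta+O(|\zeta|^2)$ to $\Delta$. Moreover, $\dot EE^{-1}=(I+O(|\zeta|))(\dot\zeta+\dot\theta\xi)$. Hence, uniformly in $\theta$,

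$$\dot\zeta=-M\zeta+O(\varepsilon+|\zeta|^2),\qquad |\xi|^2\dot\theta=-\varepsilon F(\theta)+O(\varepsilon|\zeta|+|\zeta|^2).$$

Choose $C$ large and then $\varepsilon$ small. The vector field then points strictly inward on every face of the tube $|\zeta|\le C\varepsilon$, $\theta_1\le\theta\le\theta_2$. ∎

Avoiding this test requires a single-crossing property that survives positive combinations. Conditions of that type are studied, in another context, by Quah and Strulovici [14]. Here the condition has the following consequence.

**Lemma 3.** *Suppose that the hypothesis of Lemma 2 never holds. Then there are even, $2\pi$-periodic $C^1$ functions $g,h$ with $g(0)=h(0)=1$ such that, as $L\to\infty$,*

$$L\,\delta_V(Lx,Lq)\to f^\infty(x,q):=\frac{g(\phi)\,x-h(\phi)\,q}{|x||q|}\qquad(x,q\in\mathbb R^3\setminus\{0\}),\tag{7}$$

$$T(Lx,Lq)\to T^\infty(x,q):=\frac{x+q}{2}\wedge f^\infty(x,q)\qquad(x,q\in\mathbb C\setminus\{0\}).\tag{8}$$

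*Here $\phi$ is the angle between $x$ and $q$, and both limits hold locally in $C^1$.*

*Proof.* By isotropy and smoothness,

$$T(x,q)=\hat T(\phi,s,\sigma),\qquad f(x,q)=\frac q{|q|}\hat f(\phi,s,\sigma),$$

where $\phi=\arg(x/q)$, $s=1/|x|$ and $\sigma=1/|q|$, and $\hat T,\hat f$ are $C^2$ for $s,\sigma\ge0$. At $s=\sigma=0$ define the following functions of $\phi$:

$$\tau:=\hat T,\qquad\nu_0:=\hat f,\qquad\nu_1:=\partial_s\hat f,\qquad\nu_2:=\partial_\sigma\hat f.$$

They are $C^1$. Reflection in the real axis shows that $\tau$ is odd and that $\nu_j(-\phi)=\overline{\nu_j(\phi)}$. From $\delta(y,y)=0$ and Lemma 1,

$$\nu_0(0)=0,\qquad\nu_1(0)+\nu_2(0)=0,\qquad\tau'(0)=1.\tag{9}$$

*Step 1: limits of the torque.* Take $m=L$ and $q=L/z$, with $z\in\mathbb C\setminus\{0\}$. Then $G_\theta q=q\,w$, where

$$w=w(z,\theta):=z+e^{i\theta}(1-z).$$

Suppose that $w=re^{i\phi}\neq0$. With $\sigma=|z|/L$,

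$$F_{m,q}(\theta)=\hat T(\phi,\sigma/r,\sigma)-\sigma^{-1}z\wedge\hat f(\phi,\sigma/r,\sigma).$$

Define

$$F_0(z,\theta):=-z\wedge\nu_0(\phi),\qquad F_1(z,\theta):=\tau(\phi)-z\wedge\big(\nu_1(\phi)/r+\nu_2(\phi)\big).$$

As $L\to\infty$ we have $\sigma F_{m,q}(\theta)\to F_0(z,\theta)$. If $\nu_0(\phi)=0$, we also have $F_{m,q}(\theta)\to F_1(z,\theta)$.

For $0<\theta_1<\theta_2<2\pi$, let $\mathcal K(\theta_1,\theta_2)\subset\mathbb R^2$ be the closed convex cone generated by the pairs $(F_j(z,\theta_1),F_j(z,\theta_2))$, $j=0,1$. Here $z$ and both values of $w$ must be nonzero. For $j=1$, $\nu_0$ must also vanish at both values of $\phi$. Then

$$\mathcal K(\theta_1,\theta_2)\ \text{contains no pair }(a,b)\text{ with }a<0<b.\tag{10}$$

Otherwise a finite positive combination of generators would lie in that open quadrant, and Lemma 2 would apply for large $L$.

Reflection gives $F_j(\bar z,-\theta)=-F_j(z,\theta)$. Adding the generators for $z$ and $\bar z$ in $\mathcal K(\theta,2\pi-\theta)$ and using (10), we obtain

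$$F_j(z,\theta)\ge F_j(z,-\theta),\qquad0<\theta<\pi,\tag{11}$$

whenever those generators are allowed.

*Step 2: $\nu_0$ vanishes for $|\phi|<\pi/2$.* Consider any $C^1$ function of the form $\Gamma(z,\phi)=\psi(\phi)-z\wedge\nu(\phi)$. Suppose that $\Gamma(z,\arg w(z,\theta))$ satisfies (11) whenever $z\ne0$ and $\operatorname{Re}w(z,\pm\theta)>0$. We claim that

$$\partial_\phi\Gamma(z,\phi)=\frac{\psi'(\phi)}{\cos\phi}\operatorname{Re}\big((1-z)e^{-i\phi}\big),\qquad|\phi|<\pi/2.\tag{12}$$

Fix $0<|\phi|<\pi/2$. For $z=1+i\ell e^{i\phi}$ with $\ell$ real,

$$w(z,\pm\theta)e^{-i\phi}=\cos\phi\pm\ell\sin\theta+i\big(\ell(1-\cos\theta)-\sin\phi\big).$$

Take $\theta_0<\pi$ close to $\pi$, and $\ell=\sin\phi/(1-\cos\theta_0)$. Then $w(z,\pm\theta_0)=r_\pm e^{i\phi}$ with distinct $r_\pm>0$. So (11) is an equality at $\theta_0$, and its two sides have the same derivative in $\theta$ there. The derivatives of $\arg w(z,\pm\theta)$ are $\ell\sin\theta_0/r_\pm$, which differ. Therefore $\partial_\phi\Gamma(z,\phi)=0$.

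As $\theta_0$ varies, $z$ covers a segment of the line $\operatorname{Re}((1-z)e^{-i\phi})=0$. Since $\partial_\phi\Gamma$ is real-affine in $z$, it is a multiple of $\operatorname{Re}((1-z)e^{-i\phi})$. Evaluation at $z=0$ gives (12). The case $\phi=0$ follows by continuity.

Apply (12) to $F_0$, for which $\psi=0$. This gives $\nu_0'=0$ on $|\phi|<\pi/2$, so $\nu_0=0$ there by (9).

*Step 3: $\nu_1$ does not vanish identically on $|\phi|<\pi/2$.* Suppose that it does. Then on this interval $F_1$ has the form $\Gamma$, with $\psi=\tau$ and $\nu=\nu_2$, so (12) applies. Also $\Gamma(z,0)=0$ by (9).

Take $z=1-i\varepsilon e^{-i\varepsilon/2}$. Then $\phi=\varepsilon(\cos\theta-1)+O(\varepsilon^2)$, and

$$F_1(z,\theta)=\varepsilon\int_0^\phi\frac{\tau'(a)}{\cos a}\sin\Big(a+\frac\varepsilon2\Big)\,da=\frac{\varepsilon^3}{2}\cos\theta\,(\cos\theta-1)+o(\varepsilon^3).$$

For small $\varepsilon>0$ this is negative at $\theta=\pi/3$ and positive at $\theta=\pi$, contradicting (10).

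*Step 4: a point that passes near the origin.* Fix $\theta_1\in(0,\pi)$, and fix $|\phi|<\pi/2$ with $\nu_1(\phi)\ne0$. For $\theta_2\in(\theta_1,2\pi)$ put

$$z_r:=\frac{re^{i\phi}-e^{i\theta_2}}{1-e^{i\theta_2}},\qquad\text{so that}\qquad w(z_r,\theta_2)=re^{i\phi}.$$

As $r\downarrow0$,

$$z_r\to\tfrac12\big(1-i\cot(\theta_2/2)\big),\qquad w(z_r,\theta_1)\to e^{i\theta_1/2}\,\frac{\sin((\theta_2-\theta_1)/2)}{\sin(\theta_2/2)}.$$

For small $r$ both values of $w$ have positive real part. By Step 2, the pair for $F_1$ is then an allowed generator. Multiplying it by $r$ and letting $r\downarrow0$ gives

$$\Big(0,\ -\tfrac12\big(\operatorname{Im}\nu_1(\phi)+\cot(\theta_2/2)\operatorname{Re}\nu_1(\phi)\big)\Big)\in\mathcal K(\theta_1,\theta_2).$$

The second entry can be made positive. If $\operatorname{Im}\nu_1(\phi)\ne0$, take $\theta_2=\pi$ and replace $\phi$ by $-\phi$ if necessary. Otherwise take $\theta_2$ close to $\pi$, on the appropriate side. Thus $(0,1)\in\mathcal K(\theta_1,\theta_2)$. By (10), every element of this cone has a nonnegative first entry.

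*Step 5: conclusion.* Step 4 and continuity in $z$ give $F_0(z,\theta_1)\geq0$ for all $\theta_1\in(0,\pi)$ and all $z$ with $w(z,\theta_1)\neq0$. Let $\theta_1\to\pi$ and use $F_0(\bar z,\pi)=-F_0(z,\pi)$. We obtain $F_0(z,\pi)=0$ for $z\neq1/2$. Since $w(z,\pi)=2z-1$, this reads

$$(1+re^{i\phi})\wedge\nu_0(\phi)=0\qquad\text{for all }r>0\text{ and all }\phi.$$

Hence $\nu_0(\phi)=0$ when $\sin\phi\ne0$, and $\nu_0\equiv0$ by continuity.

The extra restriction on the generators for $F_1$ now disappears. The same argument gives $F_1(z,\pi)=0$, that is,

$$2\tau(\phi)=(1+re^{i\phi})\wedge\big(\nu_1(\phi)/r+\nu_2(\phi)\big)\qquad\text{for all }r>0.$$

Comparing powers of $r$ yields

$$\nu_1=-h,\qquad\nu_2=g\,e^{i\phi},\qquad2\tau=(g+h)\sin\phi,$$

with $g,h$ real. They are even by reflection, and (9) gives $g(0)=h(0)=1$. This proves (7) and (8) pointwise in the plane. Isotropy extends (7) to $\mathbb R^3$.

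Finally, $\delta$ is a $C^2$ function of $x/|x|$, $q/|q|$, $s$ and $\sigma$, and $\delta_V$ vanishes at $s=\sigma=0$. The integral form of Taylor's formula in $(s,\sigma)$ therefore gives convergence in $C^1$. ∎

We can now state the main result.

**Theorem 1.** *For every kernel satisfying Assumption 1, there are an observable set of at most six points and one direction, and positive gains, for which the error system (2)–(3) has a trap. In particular, $I_4$ is not almost globally attractive for these references and gains.*

*Proof.* If Lemma 2 applies, we are done. Otherwise (7) and (8) hold, and we construct an exponentially stable equilibrium other than $I_4$.

*Step 1: the limiting Jacobian.* Let $E_*$ be the planar half-turn $q\mapsto2-q$. We specify each point $q_j\in\mathbb C$ by its image $x_j=2-q_j\notin\{0,2\}$. For planar motions $E$ near $E_*$, set

$$\Psi(E):=\sum_jk_j\,(T^\infty,\operatorname{Re}f^\infty,\operatorname{Im}f^\infty)(Eq_j,q_j).$$

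Write $f_j:=f^\infty(x_j,q_j)$, and call the configuration *balanced* if $\sum k_jf_j=0$. Every midpoint $(x_j+q_j)/2$ equals $1$, so balance and (8) give $\Psi(E_*)=0$.

A planar variation $(\omega_3,u_1,u_2)$ moves $x_j$ by $dx_j=i\omega_3x_j+u_1+iu_2$. For a balanced configuration,

$$\tfrac12\sum k_j\,dx_j\wedge f_j=-\lambda\omega_3,\qquad\lambda:=\tfrac12\sum k_j(x_j-1)\cdot f_j.$$

Differentiating (8) therefore shows that the Jacobian of $\Psi$ at $E_*$ has the form

$$J=\begin{bmatrix}a_0-\lambda&a_1&a_2\\c_0&c_1&c_2\\a_0&a_1&a_2\end{bmatrix}.$$

If $a_0\neq\lambda$, the Schur complement of its first entry is

$$S=\begin{bmatrix}c_1&c_2\\0&0\end{bmatrix}-\frac1{a_0-\lambda}\begin{bmatrix}c_0a_1&c_0a_2\\\lambda a_1&\lambda a_2\end{bmatrix}.\tag{13}$$

We seek a balanced configuration with

$$a_0>\lambda,\qquad\operatorname{tr}S>0,\qquad\det S>0,\qquad Z:=\sum_j\frac{k_j\,g(\phi_j)}{|x_j||q_j|}>0.\tag{14}$$

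*Step 2: four points.* Take $x_1=\frac12+i\eta$ and $x_2=\frac32-i\eta$, with unit gains and small $\eta>0$. Since $x_2=q_1$ and $x_1=q_2$, the imaginary parts

$$\operatorname{Im}f_j=\pm\,\eta\,\frac{g(\phi_j)+h(\phi_j)}{|x_j||q_j|}$$

are opposite, and they are nonzero. Differentiating in $\operatorname{Re}x_j$ with $q_j$ fixed gives

$$a_1=\Big(-\frac{16}3+\frac{16}9\Big)\eta+o(\eta).$$

As $\eta\to0$ we have $f_1\to-4/3$, $f_2\to4/3$, $\lambda\to2/3$ and $Z\to8/3$. Fix $\eta$ so that $a_1\neq0$, $\lambda>0$ and $Z>0$.

Cancel the real part of $f_1+f_2$ with a third point at $x_3=\frac12$ or $\frac32$, whose force is $-4/3$ or $4/3$. Omit this point if the required gain is zero. It leaves $a_1$ unchanged and does not decrease $\lambda$ or $Z$.

Add the point $x_4=1$. There $f_4=0$, and the derivative of $f^\infty$ in $x$ is the identity. This point adds its gain to $a_0$ and to $Z$, and changes neither $a_1$ nor $\lambda$. Choose its gain so that $a_0>\lambda$.

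The lower left entry of (13) is now nonzero. A suitable change of $c_1$ makes $\operatorname{tr}S$ positive, and a suitable change of $c_2$ then makes $\det S$ positive. Let $b\in\mathbb R^2$ be such a change of $(c_1,c_2)$. It remains to realise $b$ with actual points.

*Step 3: two more points.* For $\chi\in\mathbb C\setminus\{0\}$ let $\Phi(\chi):=h(\arg\chi)/|\chi|$. The gradients of $\Phi$ generate $\mathbb R^2$ as a convex cone. Otherwise they would lie in a closed half-plane, and $\Phi$ would be monotone along every line in some fixed direction that misses the origin. It tends to zero at both ends of each such line, so it would vanish identically. This contradicts $h(0)=1$.

By Carathéodory's theorem,

$$b=-\mu_5\nabla\Phi(\chi_5)-\mu_6\nabla\Phi(\chi_6),\qquad\mu_5,\mu_6\ge0.$$

For $j=5,6$, add the point $x_j=\varepsilon\chi_j$ with gain $\varepsilon^2\mu_j$, omitting it if $\mu_j=0$. As $\varepsilon\to0$ we have $q_j\to2$, and (7) gives

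$$\varepsilon^2f_j=O(\varepsilon),\qquad\varepsilon^2D_xf^\infty(x_j,q_j)[d]\to-\nabla\Phi(\chi_j)\cdot d\ \in\mathbb R.$$

These points therefore add $b+o(1)$ to $(c_1,c_2)$. They add $o(1)$ to each of $c_0,a_0,a_1,a_2,\lambda$ and $Z$.

They also leave a residual force of size $O(\varepsilon)$. Cancel its imaginary part exactly by adjusting $k_1$. Then cancel the real part exactly by choosing the third point and its gain again. These adjustments alter all the quantities above by $O(\varepsilon)$. For small $\varepsilon$ the configuration is balanced and satisfies (14). Fix such an $\varepsilon$.

*Step 4: return to the observer.* Use the points $Lq_j$ with gains $k_j$, and the direction $\mathbf n$ with gain $k_0$. The planar motions form an invariant set, on which the direction contributes nothing. With lengths divided by $L$, the dynamics on this set are

$$\dot EE^{-1}=-\operatorname{diag}(\kappa,L^{-2},L^{-2})\,\Psi_L(E),$$

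where $\Psi_L\to\Psi$ in $C^1$ near $E_*$ by Lemma 3.

Since $\det J=(a_0-\lambda)\det S\neq0$, for large $L$ the map $\Psi_L$ has a zero $E_L\to E_*$, with Jacobian $J_L\to J$. One eigenvalue of $\operatorname{diag}(\kappa,L^{-2},L^{-2})J_L$ tends to $\kappa(a_0-\lambda)$. The other two, multiplied by $L^2$, tend to the eigenvalues of $S$. By (14), this equilibrium is exponentially stable within the planar motions for large $L$.

By reflection in the horizontal plane, the derivative of the points' innovation is block diagonal. The blocks correspond to $(\omega_3,u_1,u_2)$ and $(\omega_1,\omega_2,u_3)$. Call the second block $B_L$. The vertical component of (7) gives $L^2(B_L)_{33}\to Z>0$. Fix a large $L$.

By (5), the direction adds $k_0\kappa\operatorname{diag}(1,1,0)$ to $B_L$ and changes nothing else. As $k_0\to\infty$, the real parts of two eigenvalues of this block tend to $+\infty$, and the third eigenvalue tends to $(B_L)_{33}>0$.

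For large $k_0$ the equilibrium is therefore exponentially stable in $\mathrm{SE}(3)$. Its rotation angle is close to $\pi$, and the references are observable. A small sublevel set of a quadratic Lyapunov function is a trap. ∎

The failure does not depend on unequal gains, on the use of a direction, or on special positions.

**Corollary 1.** *For every kernel satisfying Assumption 1, there are an integer $N$ and a nonempty open set of observable configurations of $N$ points for which (2)–(3), with all gains equal to $1$, has a trap.*

*Proof.* In Lemma 2 and in Theorem 1, the vector field points strictly into the trap along its boundary. The trap thus survives small changes of the gains and of the references in $\mathbb H$, and so does observability. Make the gains rational, and rescale time to make them integers. Replace each reference of gain $k$ by $k$ copies of gain $1$. Points form an open dense subset of $\mathbb H$, and each copy may be moved to any sufficiently close point. ∎

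## IV. Observer design with pairwise innovation terms

We now allow terms that involve two outputs. Define $v_{jl}:=e_{l,4}\,\underline e_j-e_{j,4}\,\underline e_l$, and take $\Delta=(\Omega_\Delta,V_\Delta)$ with

$$\Omega_\Delta:=\sum_{j<l}k_jk_l\ \mathring v_{jl}\times v_{jl},\qquad V_\Delta:=\sum_jk_j\big(\mathring y_{j,4}\,\underline e_j-e_{j,4}\,\underline{\mathring y}_j\big).\tag{15}$$

This innovation is polynomial and isotropic, and it is bounded because $\mathbb H$ is compact. Decoupling the attitude through landmark differences is an idea from [7], and the attitude term is a complementary filter [2] with variable weights. The vectors $\mathring v_{jl}$ come from the observability condition of [1].

**Theorem 2.** *Consider (2) with the innovation (15) and any positive gains.*

1. *If at least one reference is a point and $\operatorname{tr}R_e(0)>-1$, then $e_j\to\mathring y_j$ for every $j$.*
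2. *If the references are observable, then $I_4$ is locally exponentially stable, and its basin of attraction is exactly $\{E:\operatorname{tr}R_e>-1\}$.*

*Proof.* Put $\mu_j:=1/|E\mathring y_j|$, and for each point $q_j$ put $\gamma_j:=k_j\mu_j\mathring y_{j,4}^2$. Substitution gives

$$v_{jl}=\mu_j\mu_lR_e\mathring v_{jl},\qquad V_\Delta=\sum_{\text{points}}\gamma_j(Eq_j-q_j).$$

Since $\dot p_e=-\Omega_\Delta\times p_e-V_\Delta$,

$$\frac12\frac d{dt}|p_e|^2=-\sum\gamma_j\,p_e\cdot\big(p_e+(R_e-I_3)q_j\big).$$

This is nonpositive when $|p_e|\geq2\max|q_j|$. Each trajectory thus stays in a compact set, on which the $\mu_j$ and $\gamma_j$ are bounded away from zero.

For any rotation $R$ and vector $v$,

$$\operatorname{tr}\big((Rv\times v)_\times R\big)=|v|^2-v^\top R^2v=\tfrac12(1+\operatorname{tr}R)\,|Rv-v|^2.$$

Consequently,

$$\frac d{dt}\operatorname{tr}R_e=\frac{1+\operatorname{tr}R_e}{2}\sum_{j<l}k_jk_l\mu_j\mu_l\,|R_e\mathring v_{jl}-\mathring v_{jl}|^2.$$

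The set $\operatorname{tr}R_e=-1$ is invariant. Outside it, LaSalle's principle gives $R_e\mathring v_{jl}\to\mathring v_{jl}$ for all $j,l$, and hence $\Omega_\Delta\to0$.

Let $q_1$ be a point. Then $\mathring v_{j1}$ is a positive multiple of $q_j-q_1$ when reference $j$ is a point, and of the direction itself otherwise. So the output errors of all directions converge. With $d:=Eq_1-q_1$, every point satisfies $Eq_j-q_j=d+o(1)$. Thus $\dot d=-(\sum\gamma_j)d+o(1)$, and $d\to0$. This proves the first statement.

If the references are observable, the same limits give $R_e\to I_3$ and $p_e\to0$. The linearisation at $I_4$ is block triangular, with diagonal blocks $\sum_{j<l}k_jk_l(\mathring v_{jl\times})^2$ and $-\sum_jk_j\mathring y_{j,4}^2I_3$. Both are negative definite. ∎

**Remark 2.** Some exceptional set is unavoidable, since no smooth autonomous system on $\mathrm{SE}(3)$ has a globally asymptotically stable equilibrium [15]. Unlike the innovation of [1], (15) vanishes when all the references are directions.

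## V. A worked example

A natural non-gradient alternative to [1] is the bilinear kernel

$$\delta(e,y)=(\underline y\times\underline e,\ \ y_4\underline e-e_4\underline y).$$

On points it is the least-squares correction $(q\times x,\ x-q)$, divided by $\sqrt{(1+|x|^2)(1+|q|^2)}$. It satisfies Assumption 1 with $\kappa=1$ and $W_q=I_3/(1+|q|^2)$, and it has $g=h=1$. Each $F_{m,q}(\theta)$ equals $\sin\theta$ times a nonnegative factor, so Lemma 2 never applies. The construction in Theorem 1 is therefore needed for this kernel.

Take $q_j=2-x_j$ and $k_j=\gamma_j|x_j||q_j|$, with the following values.

| $j$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $x_j$ | $i\varepsilon$ | $1-i$ | $2+i$ | $1-i\varepsilon/5$ |
| $\gamma_j$ | $1/8$ | $1/8$ | $1/8$ | $5/8$ |

Since $\sum\gamma_j=\sum\gamma_jx_j=1$, the configuration is balanced, with $a_0=1$ and $c_0=0$. Also $\lambda=\sum\gamma_j|x_j-1|^2=\frac12+O(\varepsilon^2)$. Viewing complex numbers as column vectors,

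$$\begin{bmatrix}c_1&c_2\\a_1&a_2\end{bmatrix}=I_2-2\sum_j\gamma_j\frac{(x_j-1)x_j^\top}{|x_j|^2}.$$

Formula (13) then gives

$$S=\begin{bmatrix}\frac9{10}&\frac1{4\varepsilon}-\frac1{20}\\[2pt]-\frac1{40}&-\frac{23}{40}\end{bmatrix}+O(\varepsilon).$$

As $\varepsilon\downarrow0$, the trace tends to $13/40$ and the determinant to $+\infty$. Clearly $Z>0$, so (14) holds for small $\varepsilon$. For large $L$, the four points $Lq_j$ and a vertical direction with large enough gain give an exponentially stable error close to a half-turn.

## VI. Conclusions

Among additive observers whose kernel is $C^2$, isotropic and always locally exponentially stabilising, the local result of [1] cannot be made almost global for all observable references and gains. Seven references suffice for a counterexample. Terms involving two outputs do achieve almost global convergence, so under these requirements two is the least number of outputs per term that works.

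For designs that decrease a continuous, definite additive cost, the obstruction needs neither isotropy nor smoothness. For non-gradient kernels our proof uses both, and we do not know whether either can be dropped. Velocity bias compensation for (15) is not treated here.
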